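# Finite-Dimensionality and Memory of the Risk-Sensitive Filter for Scalar Linear Systems with Hidden Poisson Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much of the observation is stored in the normalized solution of the modified Zakai equation when the signal has jumps that the observer cannot see. The system is scalar and linear, with constant coefficients, correlated noises and a quadratic running cost. The hidden jumps have all exponential moments. For every such nonzero Lévy measure, the filter has a finite-dimensional differentiable statistic if and only if the risk parameter is critical, the drift coefficient vanishes after decorrelation, and there are finitely many jump sizes. Under the first two conditions the equation is solved explicitly. If the jump sizes accumulate, this solution stores exactly an occupation measure of the observation and one further number. Suppose instead that the associated Gaussian filter is contracting. For two classes of compound Poisson noise, which include fixed, uniform and normal jump sizes, the filter at a single time then determines the whole innovation path. As an application, in a stable factor model with hidden jumps, the current conditional law of the factor determines the entire price history.

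## 1 Introduction

A filter replaces a growing record of observations by a state that can be updated. For a scalar linear Gaussian system this state is one number (Kalman and Bucy [12]). Finitely many numbers still suffice for the nonlinear drifts of Beneš [3], and for linear systems with a non-Gaussian initial law (Beneš and Karatzas [4], Makowski [18]). Such examples are exceptional. Hazewinkel et al. [11] proved that the cubic sensor has no finite-dimensional recursive filter. Lie-algebraic nonexistence criteria for diffusion signals were given by Chaleyat-Maurel and Michel [6] and by Ocone and Pardoux [20].

Under a risk-sensitive criterion, the conditional law is weighted by the exponential of the accumulated cost. Whittle [22] and Bensoussan and van Schuppen [5] showed that the linear-quadratic Gaussian problem remains finite-dimensional. Nagai [19] solved the corresponding *modified Zakai equation* for a Gaussian factor model. The cost can also be tuned to cancel a term that obstructs finite-dimensionality, as in Aggoun et al. [1] and Charalambous and Elliott [7].

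Filtering of linear systems excited by Poisson noise goes back at least to Kwakernaak [14]. See Applebaum and Blackwood [2] for linear estimates with Lévy noise, and Germ and Gyöngy [10] for the filtering equations of jump-diffusions. Recently, Lin and Shi [17] derived a modified Zakai equation with Brownian and Poissonian correlated noises. They remarked that the jumps stand in the way of an explicit solution like Nagai's.

This remark suggests a question: *which functions of the observation does the solution actually retain?* We study it for the scalar linear system (2.1) with running cost $\frac12Qx^2$ and risk parameter $\theta$. The hidden jumps have a Lévy measure $\nu\neq0$ with all exponential moments. Let $a$, $c$ and $\sigma_2$ be the drift, sensor and correlation coefficients. The answer is governed by
$$
\bar a:=a-\sigma_2c,\qquad q:=c^2-\theta Q .
$$
The filter exists exactly when $q\geqslant0$. The results compare with earlier work as follows.

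(1) For $q=\bar a=0$ we solve the equation of [17] explicitly (Theorem 3.1). With $J$ jump sizes, the normalized solution is computed by $J+1$ linear equations. As in [1, 7], the mechanism is a cancellation by the cost.

(2) These are the only finite-dimensional filters with hidden jumps in this model (Theorem 3.2). The classification allows infinite activity. It shows in particular that the ordinary filter is never finite-dimensional. Like [20], we differentiate with respect to the observation, but an entropy estimate replaces the Lie algebra.

(3) Nonexistence theorems such as [6, 11, 20] do not say what the filter retains. Suppose that $qP_0>\bar a$, where $P_0$ is the initial variance, and that $\nu$ satisfies Assumption 2 below. We prove that the filter at time $T$ generates the same $\sigma$-field as the whole innovation path together with one number (Theorem 3.3). Without observed jumps, and for sampled controls, this is the full observation $\sigma$-field. Then no sufficient statistic of any dimension can discard information. The statement resembles the recovery of a Brownian path from its signature (Le Jan and Qian [15]), although the proofs are unrelated.

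(4) In the investment model of [17], one number suffices if the price jumps together with the factor. If only the factor jumps, and its decorrelated drift is stable, the filter is equivalent to the whole price history.

Section 2 sets up the problem. Section 3 contains the three theorems, Section 4 treats the investment model, and Section 5 records what remains open. Four lemmas are proved in the Appendix.

## 2 Problem formulation and preliminaries

Fix $T>0$. On a reference space $(\Omega,\mathcal F,\mathbb P)$, take the following independent objects:

- an initial state $x_0\sim\mathcal N(m_0,P_0)$, with $P_0\geqslant0$;
- standard Brownian motions $W^1,W^2$;
- Poisson random measures $N_1,N_2$ on $\mathbb R\setminus\{0\}$, with intensities $\nu(dz)dt$ and $\nu_2(de)dt$.

The compensated measures are $\tilde N_1,\tilde N_2$. The state and the observation satisfy
$$
\left\{\begin{aligned}
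dx_t&=(ax_t+bu_t)dt+\sigma_1dW^1_t+\sigma_2d\tilde W^2_t+\int z\,\tilde N_1(dz,dt)+\int f_2(e)\tilde N_2(de,dt),\\
dY_t&=cx_tdt+d\tilde W^2_t+\int e\,\tilde N_2(de,dt),\qquad Y_0=0,
\end{aligned}\right.\tag{2.1}
$$
where $d\tilde W^2_t:=dW^2_t-cx_tdt$ and $\int(1+|e|+|f_2(e)|)\nu_2(de)<\infty$. Thus $\mathcal F^Y_t$ is generated by $W^2$ and $N_2$ up to time $t$, while $N_1$ is hidden. A control is a real $\mathcal F^Y_t$-progressive process with $\int_0^T|u_t|dt<\infty$ a.s. All $\sigma$-fields are completed by the null sets.

Put $\tilde\Gamma_t:=\exp\{c\int_0^tx_sdW^2_s-\frac{c^2}2\int_0^tx_s^2ds\}$. When $\mathbb E\tilde\Gamma_T=1$, the physical measure $\tilde\Gamma_T\mathbb P$ makes $\tilde W^2$ a Brownian motion and has the same null sets as $\mathbb P$. We work under $\mathbb P$. Following [17, Section 5], define
$$
\mu_t(F):=\mathbb E\Big[\tilde\Gamma_t\,e^{\frac{\theta Q}2\int_0^tx_s^2ds}F(x_t)\,\Big|\,\mathcal F^Y_t\Big],\qquad \pi_t:=\frac{\mu_t}{\mu_t(1)}.\tag{2.2}
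$$
The measure $\mu$ is the one governed by the modified Zakai equation, and we call $\pi$ *the filter*. Cost terms depending only on $(t,u)$ would cancel in $\pi$. For $\theta=0$, $\pi_t$ is the ordinary conditional law.

**Assumption 1.** $c\neq0$, $q\geqslant0$, $\nu\neq0$, and $\int z^2e^{M|z|}\nu(dz)<\infty$ for every $M>0$.

Let $C_0$ be the space of continuous functions on $[0,T]$ that vanish at $0$, and let $C_0^1:=C_0\cap C^1[0,T]$. Write $e_\lambda(x):=e^{\lambda x}$. The letter $C$ denotes positive constants that may change.

**Definition 2.1.** Let $\nu_2=0$ and let $u$ be deterministic, so that $Y=W^2$. The filter is *finite-dimensional* if, for some $n$, there is a Borel map $\Xi:C_0\to\mathbb R^n$ such that

1. $\pi_T$ is $\sigma(\Xi(Y))$-measurable;
2. for each finite-dimensional subspace $\mathcal V\subset C^1_0$, the map $v\mapsto\Xi(Y+v)$ is a.s. of class $C^1$ on $\mathcal V$.

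Some regularity is necessary here, because $C_0$ is Borel isomorphic to $\mathbb R$. We require neither a recursion for $\Xi$ nor any regularity of the map from $\Xi$ to $\pi_T$.

### 2.1 Pathwise form of the filter

Introduce the observable processes
$$
dU_t:=bu_tdt+\sigma_2dW^2_t+\int f_2(e)\tilde N_2(de,dt),\qquad d\chi_t=\bar a\chi_tdt+dU_t,\quad\chi_0=m_0.
$$
Then $X:=x-\chi$ is independent of $\mathcal F^Y_T$, and
$$
dX_t=\bar aX_tdt+\sigma_1dW^1_t+\int z\,\tilde N_1(dz,dt),\qquad X_0\sim\mathcal N(0,P_0).
$$
For deterministic $S\in C_0$, put $\int_0^TXdS:=X_TS_T-\int_0^TS\,dX$, as in Clark [8], and set
$$
Z_S(F):=\mathbb E\Big[F(X_T)\exp\Big\{\int_0^TXdS-\frac q2\int_0^TX_t^2dt\Big\}\Big].\tag{2.3}
$$

**Lemma 2.1.** *Let Assumption 1 hold, and let $F$ be Borel with at most exponential growth. Then $S\mapsto Z_S(F)$ is finite and of class $C^1$ on $C_0$. Moreover,*
$$
\pi_T(F)=\frac{Z_S(F(\chi_T+\cdot))}{Z_S(1)}\qquad\text{at}\quad S_t=cW^2_t-q\int_0^t\chi_sds.\tag{2.4}
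$$

*Proof.* The variable $\lambda X_T+\int XdS$ is a multiple of $X_0$ plus the integral of a deterministic function against the Lévy noise of $X$. Both coefficients are linear in $(\lambda,S)$ and bounded by $C(|\lambda|+\|S\|_\infty)$. All its exponential moments are therefore locally bounded in $(\lambda,S)$. Since $q\geqslant0$, the first assertion follows.

The weight in (2.2) equals $\exp\{c\int x\,dW^2-\frac q2\int x^2dt\}$. Substituting $x=\chi+X$ gives the weight in (2.3) times an $\mathcal F^Y_T$-measurable factor. Independence allows us to freeze $(\chi_T,S)$. ∎

**Remark 2.1.** The condition $q\geqslant0$ cannot be dropped. Take a compact interval $H$ with $0\notin H$ and $\nu(H)>0$, and condition on exactly $n$ points of $N_1$ in $H\times[0,T/2]$. If $q<0$, Jensen's inequality gives $\ln Z_S(1)\geqslant n^2/C-Cn\ln n$ for large $n$, so $Z_S(1)=\infty$. For $q\geqslant0$ the measure $\mu_T$ is a.s. finite. Its expected mass may be infinite when $\theta Q>0$, but we never use that expectation.

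### 2.2 Two known results

The first is the Lusin–Souslin theorem [13, Section 15.A].

**Proposition 2.1.** *An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.*

The second is backward uniqueness on a half-line. See Escauriaza et al. [9], or the statement in [16, Section 1].

**Proposition 2.2.** *Let $H$ be bounded and continuous on $(t_0,t_1]\times(y_1,\infty)$, and solve $\partial_tH=\frac12\partial_y^2H$ in the interior. If $H(t_1,\cdot)=0$, then $H=0$. No boundary condition is needed.*

## 3 Main results

### 3.1 Explicit solution in the critical case

Put
$$
\psi(\xi):=\tfrac12\sigma_1^2\xi^2+\int(e^{\xi z}-1-\xi z)\nu(dz).
$$
If $q=0$, variation of constants and the exponential formula for Lévy integrals give
$$
\ln Z_S(e_\lambda)=\frac{P_0}2\big(\lambda\phi(0)+\beta_0\big)^2+\int_0^T\psi\big(\lambda\phi(s)+\beta_s\big)ds,\tag{3.1}
$$
where $\phi(s)=e^{\bar a(T-s)}$ and $\beta_s=\int_s^Te^{\bar a(t-s)}dS_t$.

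**Theorem 3.1.** *Suppose Assumption 1 holds and $q=\bar a=0$. Let $P_t=P_0+\sigma_1^2t$, and let*
$$
\left\{\begin{aligned}
d\hat m_t&=dU_t+cP_tdW^2_t,&\hat m_0&=m_0,\\
dR_t(z)&=\big(1+\tfrac12c^2z^2R_t(z)\big)dt+czR_t(z)dW^2_t,\quad&R_0(z)&=0.
\end{aligned}\right.\tag{3.2}
$$
*Then, for every control,*
$$
\ln\pi_T(e_\lambda)=\lambda\hat m_T+\tfrac12P_T\lambda^2+\int\big[(e^{\lambda z}-1)R_T(z)-\lambda zT\big]\nu(dz),\tag{3.3}
$$
*and $\sigma(\pi_T)=\sigma\big(\hat m_T,\ R_T(z):z\in\operatorname{supp}\nu\big)$. If $\operatorname{supp}\nu$ has an accumulation point in $\mathbb R$, this $\sigma$-field is generated by $\hat m_T$ and the occupation measure $\int_0^T\delta_{W^2_T-W^2_s}\,ds$.*

*Proof.* Here $\phi=1$ and $\beta_s=c(W^2_T-W^2_s)$. We have
$$
R_T(z)=\int_0^Te^{z\beta_s}ds,\qquad \hat m_T=\chi_T+P_0\beta_0+\sigma_1^2\int_0^T\beta_sds,\tag{3.4}
$$
so (3.3) follows from (2.4) and (3.1).

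The fourth derivative of (3.3) in $\lambda$ is the Laplace transform of $z^4R_T(z)\nu(dz)$. By Proposition 2.1, this measure is $\sigma(\pi_T)$-measurable. So is the continuous function $R_T$ on $\operatorname{supp}\nu$, and then so is $\hat m_T$.

Finally, $R_T$ is entire, and it is the Laplace transform of the occupation measure evaluated at $cz$. The identity theorem gives the last assertion. ∎

**Remark 3.1.** The process $R(z)$ has the form of Shiryaev's change detection statistic [21], with the quadratic part of the likelihood cancelled by the cost.

This filter does lose information. Take $\nu_2=0$ and $u=0$, and reverse the Brownian path $r\mapsto\beta_{T-r}$ between $0$ and its last zero before $T$. The reversal preserves the law of the path, its endpoint and its occupation measure, and it a.s. changes the path. By (3.4), $\sigma(\pi_T)\neq\mathcal F^Y_T$.

### 3.2 Classification of finite-dimensional filters

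The next lemma is proved in Appendix A.

**Lemma 3.1.** *Let Assumption 1 hold. Suppose that $q>0$, or $\bar a\neq0$, or $\operatorname{supp}\nu$ is infinite. Then there is $S^*\in C_0$ at which the differentials of the maps $S\mapsto\ln Z_S(e_\lambda)$, $\lambda\in\mathbb R$, restricted to $C^1_0$, span an infinite-dimensional space.*

**Theorem 3.2.** *Suppose Assumption 1 holds, $\nu_2=0$, and $u$ is deterministic. The filter is finite-dimensional if and only if*
$$
\theta Q=c^2,\qquad a=\sigma_2c,\qquad \operatorname{supp}\nu\ \text{is finite}.\tag{3.5}
$$

*Proof.* Under (3.5), the statistics (3.4) with $z\in\operatorname{supp}\nu$ satisfy Definition 2.1.

Now suppose that (3.5) fails and that $\Xi:C_0\to\mathbb R^n$ satisfies Definition 2.1. Let $\Pi(y)$ be the version (2.4) of the filter at $Y=y$. Then $\Pi=\Psi\circ\Xi$ Wiener-a.e., for some Borel map $\Psi$. Put
$$
\ell_\lambda(y):=\ln\Pi(y)(e_\lambda)=\lambda\chi_T(y)+\ln Z_{S(y)}(e_\lambda)-\ln Z_{S(y)}(1).
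$$
The Volterra map $y\mapsto S(y)$ is an affine automorphism of $C_0$, and its linear part maps $C^1_0$ onto itself. The first and last terms of $\ell_\lambda$ contribute at most two dimensions to the span of the differentials.

By Lemma 3.1, we can therefore choose $\lambda_0,\dots,\lambda_n$ and an $(n+1)$-dimensional space $\mathcal V\subset C^1_0$ such that the Jacobian of $(\ell_{\lambda_0},\dots,\ell_{\lambda_n})$ along $\mathcal V$ is nonzero at some point. It is then nonzero on an open set $O$, which has positive Wiener measure.

By the Cameron–Martin and Fubini theorems, there is $y\in O$ such that $\Xi(y+\cdot)$ is $C^1$ on $\mathcal V$ and $\Pi(y+v)=\Psi(\Xi(y+v))$ for a.e. $v\in\mathcal V$. The inverse function theorem makes $\Pi(y+\cdot)$ injective on a ball. Hence $\Xi(y+\cdot)$ is injective on a subset of full measure of that ball.

Choose a point of the ball where the rank of $\Xi(y+\cdot)$ is maximal. This rank is at most $n$. By the constant rank theorem, in suitable local $C^1$ coordinates the map does not depend on the last coordinate. By Fubini's theorem it cannot be injective off a null set, which is a contradiction. ∎

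Under (3.5), Theorem 3.1 gives a recursive filter for all controls, also in the presence of observed jumps.

### 3.3 Expansion in the number of hidden jumps

From now on $\nu$ is finite, and $\bar\nu:=\int z\,\nu(dz)$. The Gaussian filter that assumes no hidden jump has occurred has variance $P$, mean $m$ and *innovation* $I$, given by
$$
\left\{\begin{aligned}
\dot P_t&=2\bar aP_t+\sigma_1^2-qP_t^2,\\
dm_t&=(\bar am_t-\bar\nu)dt+dU_t+P_tdI_t,\\
dI_t&=c\,dW^2_t-qm_tdt,
\end{aligned}\right.\tag{3.6}
$$
with initial values $P_0$, $m_0$ and $0$. Put $k_t:=qP_t-\bar a$, and extend the notation of (3.1) by
$$
\phi(s):=e^{-\int_s^Tk_tdt},\qquad
\beta_s:=\phi(s)\int_s^T\frac{dI_t}{\phi(t)},\qquad
K(s,r):=q\,\phi(s)\phi(r)\int_{s\vee r}^T\frac{dt}{\phi(t)^2}.\tag{3.7}
$$
The kernel $K$ is Lipschitz and nonnegative definite. We also have
$$
I_t=\beta_0-\beta_t+\int_0^tk_s\beta_sds,\qquad \beta=-cW^2+A,\tag{3.8}
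$$
where the process $A$ has Lipschitz paths.

For any $\beta\in C[0,T]$, define the weights
$$
w_n(z,s):=\exp\Big\{\sum_{i=1}^nz_i\beta_{s_i}-\frac12\sum_{i,j=1}^nz_iz_jK(s_i,s_j)\Big\}
$$
and the measure
$$
\rho^\beta:=\delta_0+\sum_{n\geqslant1}\rho_n,\qquad
\rho_n(F):=\frac1{n!}\int_{[0,T]^n}\!\int F\Big(\sum_{i=1}^nz_i\phi(s_i)\Big)w_n(z,s)\,\nu^{\otimes n}(dz)\,ds.\tag{3.9}
$$
Since $w_n\leqslant e^{\|\beta\|_\infty\sum|z_i|}$, the measure $\rho^\beta$ is finite and depends continuously on $\beta$.

The next formula treats each jump as [4, 18] treat a non-Gaussian initial state. It is proved in Appendix B.

**Lemma 3.2.** *If Assumption 1 holds and $\nu$ is finite, then*
$$
\pi_T=\mathcal N(m_T,P_T)*\rho^\beta\big/\rho^\beta(\mathbb R).\tag{3.10}
$$
*The formula also holds for $\nu=0$, with $\rho^\beta=\delta_0$.*

### 3.4 Recovery of the innovation path

**Assumption 2.** $qP_0>\bar a$, and $\nu$ satisfies one of the following conditions.

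**(a)** For some integer $d\geqslant0$, the distributional derivatives $\nu^{(0)},\dots,\nu^{(d)}$ on $\mathbb R$ are signed measures with $\int e^{M|z|}|\nu^{(i)}|(dz)<\infty$ for all $M$. The measure $\nu^{(d)}$ has finitely many atoms, and at least one of them lies away from $0$.

**(b)** $\nu=\sum_{j=1}^J\alpha_j\,\mathcal N(\bar z_j,v)$, where $\alpha_j>0$ and $v>0$.

Condition (a) covers finitely many jump sizes ($d=0$), uniform laws ($d=1$) and symmetric triangular laws ($d=2$).

The inequality $qP_0>\bar a$ holds whenever $\bar a<0$. It says that $k_0>0$. Since $\dot k=q\sigma_1^2+\bar a^2-k^2\geqslant-k^2$, it gives $k>0$ on $[0,T]$. Thus the Gaussian filter is contracting, and $\phi$ is a smooth increasing diffeomorphism onto $[\phi(0),1]$.

In both cases the roughness of the Brownian path singles out the one-jump term of (3.9). The following lemmas are proved in Appendices C and D.

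**Lemma 3.3.** *Under Assumptions 1 and 2(a), the process $\beta$ in (3.7) is $\sigma(\rho^\beta)$-measurable.*

**Lemma 3.4.** *Under Assumptions 1 and 2(b), the map $\beta\mapsto\rho^\beta$ is injective on a Borel subset of $C[0,T]$ that a.s. contains the process $\beta$ in (3.7).*

We can now identify the information held by the filter.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. Then, for every control,*
$$
\sigma(\pi_T)=\sigma(m_T)\vee\sigma(I_t:0\leqslant t\leqslant T).\tag{3.11}
$$
*Suppose in addition that $\nu_2=0$ and that $u$ is sampled: for some finite deterministic partition $(t_i)$ of $[0,T]$, the restriction of $u$ to $(t_i,t_{i+1}]$ is $\mathcal F^Y_{t_i}$-measurable. Then*
$$
\sigma(\pi_T)=\mathcal F^Y_T.\tag{3.12}
$$

*Proof.* Since $\phi'>0$ and $\nu(\{0\})=0$, each $\rho_n$ is absolutely continuous. Convolution with $\mathcal N(0,P_T)$ is injective, so (3.10) determines $\delta_{m_T}*\rho^\beta/\rho^\beta(\mathbb R)$. This measure has exactly one atom, located at $m_T$ and of mass $1/\rho^\beta(\mathbb R)$. Proposition 2.1 gives $\sigma(\pi_T)=\sigma(m_T,\rho^\beta)$.

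Lemma 3.3, or Lemma 3.4 together with Proposition 2.1, gives $\sigma(\rho^\beta)=\sigma(\beta)$. By (3.7) and (3.8), $\sigma(\beta)=\sigma(I)$. This proves (3.11).

If $\nu_2=0$, then (3.6) can be written as
$$
dm_t=\Big[\Big(\bar a+\frac{\sigma_2q}c\Big)m_t-\bar\nu+bu_t\Big]dt+\Big(P_t+\frac{\sigma_2}c\Big)dI_t,\qquad cY_t=I_t+q\int_0^tm_sds.
$$
Suppose that $(m,Y)$ on $[0,t_i]$ is $\sigma(I)$-measurable. Then so is $u$ on $(t_i,t_{i+1}]$, and these equations recover $(m,Y)$ up to time $t_{i+1}$. Induction gives (3.12). ∎

**Remark 3.2.** Let $P_0>0$, $\bar a\leqslant0$, $\nu_2=0$ and $u=0$, and let $\nu\neq0$ have finite support. Then Theorems 3.1 and 3.3 cover every $q\geqslant0$. The filter is finite-dimensional if $q=\bar a=0$, and it determines the entire observation in every other case. For $\bar a=0$, the change occurs exactly when $\theta Q$ reaches $c^2$.

## 4 Application to an optimal investment model

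In the market of [17, Section 4], the stock price $\mathsf S$ and the unobserved factor $x$ satisfy
$$
\frac{d\mathsf S_t}{\mathsf S_{t-}}=(a_1+A_1x_t)dt+\sigma dW_t+\tilde\sigma d\tilde N_t,\qquad
dx_t=(a_2+A_2x_t)dt+\Lambda dW_t+\tilde\Lambda d\tilde N_t .
$$
The initial values are deterministic. The process $W$ is a planar Brownian motion, $\sigma\neq0$ and $\Lambda$ are row vectors, $\tilde\sigma>-1$, and $N$ is a Poisson process of rate $\lambda_0>0$. Let $\pi_t$ be the conditional law of $x_t$ given $\mathcal F^{\mathsf S}_t$, and put $A_4:=A_2-\Lambda\sigma^\top A_1/|\sigma|^2$.

**Proposition 4.1.** *Suppose $A_1\neq0$ and $\tilde\Lambda\neq0$, and let $t>0$.*

1. *If $\tilde\sigma\neq0$, then $\pi_t$ is normal with deterministic variance.*
2. *If $\tilde\sigma=0$, then the filter is not finite-dimensional.*
3. *If $\tilde\sigma=0$ and $A_4<0$, then $\sigma(\pi_t)=\mathcal F^{\mathsf S}_t$.*

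*Proof.* Subtract the constant drift from $\ln(\mathsf S_t/\mathsf S_0)$ and divide by $|\sigma|$. This gives (2.1) with
$$
c=\frac{A_1}{|\sigma|},\quad\sigma_2=\frac{\Lambda\sigma^\top}{|\sigma|},\quad\sigma_1^2=|\Lambda|^2-\sigma_2^2,\quad bu\equiv a_2,\quad\bar a=A_4,\quad q=c^2,\quad P_0=0.
$$
If $\tilde\sigma\neq0$, all jumps are observed. Then $\nu=0$, and Lemma 3.2 applies. If $\tilde\sigma=0$, then $\nu=\lambda_0\delta_{\tilde\Lambda}$ and $\nu_2=0$, so Theorems 3.2 and 3.3 apply with $T=t$. ∎

**Remark 4.1.** In the third case, the position and the wealth at time $t$ of *every* admissible strategy are a.s. Borel functions of $\pi_t$. Basing decisions on the current conditional law therefore costs nothing, whatever the criterion. It also brings no reduction of the data.

## 5 Concluding remarks

For scalar linear systems with hidden jumps and quadratic cost, we have classified the finite-dimensional filters under Assumption 1. We have also found three possible contents of the filter: finitely many statistics, an occupation measure, or the whole innovation path.

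Theorem 3.3 is narrower than the classification. We have not proved it for infinite activity, for general smooth jump densities, or when $qP_0\leqslant\bar a$. The recovery uses the exact measure $\pi_T$ and comes with no stability estimate, so it does not rule out good finite-dimensional approximations. State-dependent intensities of the observed jumps, which [17] allows, are not treated.

## Appendix A: Proof of Lemma 3.1

*The case $q>0$.* Take $S^*=0$, and write $Z(\lambda):=Z_0(e_\lambda)$. Let $\mathbb P_\lambda$ have density $Z(\lambda)^{-1}\exp\{\lambda X_T-\frac q2\int X^2dt\}$. The differential in the direction $v$ is $\int_0^Tf_\lambda\,dv$, where $f_\lambda(t):=\mathbb E_\lambda X_t$ is continuous. We must show that the functions $f_\lambda$ span an infinite-dimensional space.

After a reflection, we may assume that $\nu(H)>0$ for a compact interval $H\subset(0,\infty)$. Let $E_n$ be the event that $N_1$ has exactly $n$ points in $H\times[T-1/n,T]$. The part of $X$ not caused by these points is independent of $E_n$ and has uniformly bounded second moments. Hence, for large $n$,
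$$
\ln\mathbb P(E_n)\geqslant-Cn\ln n,\qquad\mathbb E[X_T|E_n]\geqslant n/C,\qquad\mathbb E\Big[\int_0^TX_t^2dt\,\Big|\,E_n\Big]\leqslant Cn.
$$
Jensen's inequality on $E_n$, with $n=\lceil\lambda^2\rceil$, gives $\ln Z(\lambda)\geqslant\lambda^3/C$ for large $\lambda$. Since $\ln Z$ is convex and $Z(0)\leqslant1$,
$$
f_\lambda(T)=(\ln Z)'(\lambda)\geqslant\lambda^2/C.
$$
The relative entropy of $\mathbb P_\lambda$ with respect to $\mathbb P$ is nonnegative, so
$$
\lambda f_\lambda(T)-\frac q2\,\mathbb E_\lambda\int_0^TX_t^2dt\geqslant\ln Z(\lambda)\geqslant0.
$$
It follows that
$$
\int_0^Tf_\lambda(t)^2dt\leqslant\frac{2\lambda}q f_\lambda(T)\leqslant\frac C\lambda f_\lambda(T)^2 .
$$
On a finite-dimensional space of continuous functions, the $L^2$ norm and the uniform norm are equivalent. Letting $\lambda\to\infty$ shows that the span is infinite-dimensional.

*The case $q=0$.* The map $S\mapsto\beta$ takes $C^1_0$ bijectively onto the $C^1$ functions that vanish at $T$. By (3.1), up to a term of rank one, the differential with respect to $\beta$ is integration against $\psi'(\lambda\phi+\beta)$. Suppose these functions span a finite-dimensional space. That space is closed, so it contains their derivatives at $\lambda=0$, namely
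$$
\phi^{\,j-1}\psi^{(j)}(\beta),\qquad j\geqslant3.
$$

If $\bar a\neq0$, take $\beta=0$. For even $j\geqslant4$ we have $\psi^{(j)}(0)=\int z^j\nu(dz)>0$. The powers of $\phi$ are linearly independent, which is a contradiction.

If $\bar a=0$, take $\beta_s=T-s$. A linear relation gives a nonzero polynomial $p$, divisible by $z^3$, with $\int p(z)e^{\xi z}\nu(dz)=0$ for $\xi\in[0,T]$. Then $p\nu=0$, so $\operatorname{supp}\nu$ is finite. This case was excluded. ∎

## Appendix B: Proof of Lemma 3.2

Put $m^0:=m-\chi$. With $S$ as in (2.4), equation (3.6) gives
$$
dm^0=(\bar am^0-\bar\nu)dt+P\,dI,\qquad dI=dS-qm^0dt,\qquad m^0_0=0.
$$
Thus $m^0$, $I$ and $\beta$ are continuous affine functions of $S\in C_0$. By Lemma 2.1 and continuity, it suffices to show for deterministic $S\in C^1_0$ that $Z_S$ is proportional to $\mathcal N(m^0_T,P_T)*\rho^\beta$.

Condition on the points $(z_i,s_i)_{i\leqslant n}$ of $N_1$, and set
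$$
D_t:=\sum_{s_i\leqslant t}z_i\frac{\phi(s_i)}{\phi(t)},\qquad d\tilde I:=dI-qD\,dt,\qquad\varepsilon:=X-m^0-D.
$$
Then $d\varepsilon=\bar a\varepsilon\,dt+\sigma_1dW^1-P\,d\tilde I$ and $\varepsilon_0\sim\mathcal N(0,P_0)$. Up to a term depending only on $S$, the exponent in (2.3) equals
$$
\Big[\int D\,dI-\frac q2\int D^2dt\Big]+\Big[\int\varepsilon\,d\tilde I-\frac q2\int\varepsilon^2dt\Big].
$$
By (3.7), the first bracket is $\ln w_n(z,s)$.

The second bracket is a concave quadratic functional of a Gaussian process. Weighting by its exponential, taken up to time $t$, turns the law of $\varepsilon_t$ into a measure of the form $\kappa_t\,\mathcal N(\bar\varepsilon_t,p_t)$. Itô's formula for the weighted moments of order zero, one and two gives
$$
\dot p=2\bar ap+\sigma_1^2-qp^2,\qquad d\bar\varepsilon=(\bar a-qp)\bar\varepsilon\,dt+(p-P)d\tilde I,\qquad d\ln\kappa=\bar\varepsilon\,d\tilde I-\frac q2(\bar\varepsilon^2+p)dt .
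$$
Hence $p=P$, $\bar\varepsilon=0$ and $\kappa_T=e^{-\frac q2\int_0^TPdt}$. None of these depends on the jumps. Since $X_T=m^0_T+\sum z_i\phi(s_i)+\varepsilon_T$, averaging over $N_1$ proves the claim. ∎

## Appendix C: Proof of Lemma 3.3

After reflecting $\nu$ and $\rho:=\rho^\beta$ and replacing $\beta$ by $-\beta$, we may assume that $\nu^{(d)}$ has a positive atom. Put $y_0:=\phi(0)$, $\tau:=\phi^{-1}$ and $\mathsf b:=\beta\circ\tau$. By (3.8), $\mathsf b$ is the sum of a Lipschitz process and a centered Gaussian process $\mathsf B$ with independent increments and variance $c^2\tau$.

Write $\Delta_hf:=f(\cdot+h)-f$ and $|z|_1:=\sum|z_i|$. Call a random function $f$ on $(0,\infty)$ *negligible* if $h^{-1/2}\Delta_hf\to0$ as $h\downarrow0$, in $\mathbb P\otimes dx$-measure over every compact interval. We show that $\rho^{(d)}$ is a function on $(0,\infty)$, and that it is negligible apart from the terms produced by one jump and one atom.

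**Step 1: $\sum_{n\geqslant2}\rho_n^{(d)}$ is negligible.**

First let $d\geqslant1$, and let $F$ be a test function. In $\rho_n(F^{(d+1)})$, integrate by parts $d$ times in $z_1$ and once in $z_2$. The derivatives of $w_n$ that occur are bounded by $Ce^{(\|\beta\|_\infty+1)|z|_1}$. Hence $|\rho_n(F^{(d+1)})|\leqslant C^n\|F\|_\infty/n!$, with $C$ depending on the path. The sum is therefore a function of bounded variation. It is differentiable a.e., so it is negligible.

Now let $d=0$. Fix $M$, and let $\Omega_M$ be the event that $\|\beta\|_\infty$ and the Lipschitz constant of $A$ are at most $M$. Put $\|f\|_*:=\mathbb E[\mathbf 1_{\Omega_M}\|f\|_{L^1}]$. Fix $n\geqslant2$ and nonzero $z_1,\dots,z_n$. In the variables $y_i=\phi(s_i)$, the measure $w_n(z,s)ds$ has density
$$
\Phi(y)=g(y)\prod_{i=1}^nf_i(y_i),\qquad f_i:=e^{z_i\mathsf b}\,\tau'\,\mathbf 1_{[y_0,1]}.
$$
Here $0<g\leqslant1$ is deterministic and extends to $\mathbb R^n$ with Lipschitz constant $C|z|_1^2$ in each variable. The variance of the increments of $\mathsf B$ gives
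$$
\mathbb E\big[\mathbf 1_{\Omega_M}\|\Delta_\eta f_i\|_{L^1}^2\big]\leqslant Ce^{2(M+1)|z_i|}|\eta|,\qquad\eta\in\mathbb R.
$$
Let $\Delta^{(i)}$ act on the variable $y_i$. Then
$$
\|\Delta^{(i)}_\eta\Phi\|_*\leqslant C^ne^{(M+2)|z|_1}|\eta|^{1/2},\qquad
\|\Delta^{(1)}_\eta\Delta^{(2)}_{\eta'}\Phi\|_*\leqslant C_z(|\eta|+|\eta'|).
$$
For the second bound, replace the four values of $g$ by one of them, and apply the Cauchy–Schwarz inequality to $\|\Delta_\eta f_1\|_{L^1}\|\Delta_{\eta'}f_2\|_{L^1}$.

Let $p_z$ be the density of the image of $\Phi(y)dy$ under $y\mapsto\sum z_iy_i$. Taking images does not increase the $L^1$ norm, and a shift of $y_i$ by $h/z_i$ shifts the image by $h$. Thus $\omega_z(h):=h^{-1/2}\|\Delta_hp_z\|_*$ satisfies
$$
\omega_z(h)\leqslant C^ne^{(M+2)|z|_1}\big(\max_i|z_i|\big)^{-1/2},\tag{C.1}
$$
and $\|\Delta_h^2p_z\|_*\leqslant C_zh$. As in Marchaud's inequality, the identity $2\Delta_h=\Delta_{2h}-\Delta_h^2$ yields
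$$
\omega_z(h)\leqslant2^{-1/2}\omega_z(2h)+C_zh^{1/2}.
$$
Since $\omega_z$ is bounded, it tends to $0$ as $h\downarrow0$.

On $[\epsilon,\infty)$, the function $p_z$ vanishes unless $\max_i|z_i|\geqslant\epsilon/n$. For such $z$, the bound (C.1) is integrable against $\sum_n\nu^{\otimes n}/n!$. Dominated convergence, followed by $M\to\infty$, completes Step 1.

**Step 2: the one-jump term.**

Integrate by parts $d$ times in $z$ and substitute $x=z\phi(s)$. On $(0,\infty)$ this gives
$$
\rho_1^{(d)}(x)=\sum_{i=0}^d\int_{x<z<x/y_0}H_i\big(x,z,\mathsf b(x/z)\big)\,\nu^{(i)}(dz).\tag{C.2}
$$
The functions $H_i$ are deterministic and smooth, and $H_d(x,z,\xi)=\varkappa(x,z)e^{z\xi}$ with $\varkappa>0$. For $i<d$ the measure $\nu^{(i)}$ has no atoms, because its derivative is a measure.

Let $f$ be an integral as in (C.2), with integrand $H$ and an atomless finite signed measure $\gamma$. We claim that $f$ is negligible. For a.e. $x$, both $|\gamma|([x,x+h])$ and $|\gamma|([x/y_0,(x+h)/y_0])$ are $O(h)$. For such $x$, Taylor's formula and the $\frac13$-Hölder continuity of $\mathsf b$ give, a.s.,
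$$
h^{-1/2}\Delta_hf(x)=\int g(z)G_h(z)\gamma(dz)+o(1),
$$
where $g(z):=\partial_\xi H(x,z,\mathsf b(x/z))$ and
$$
G_h(z):=h^{-1/2}\big[\mathsf B((x+h)/z)-\mathsf B(x/z)\big]\mathbf 1_{\{x+h<z<x/y_0\}}.
$$

The variables $G_h(z)$ are centered with bounded variance, and $G_h(z)$ and $G_h(z')$ are independent when $|z-z'|>Ch$. For a bounded deterministic $g_0$, therefore,
$$
\mathbb E\Big|\int g_0G_h\,d\gamma\Big|^2\leqslant C\,(|\gamma|\otimes|\gamma|)\{|z-z'|\leqslant Ch\}\longrightarrow0.
$$
The random continuous function $g$ is a uniform limit of step functions on deterministic partitions, and $\mathbb E\int|G_h|\,d|\gamma|$ is bounded. Hence $\int gG_h\,d\gamma\to0$ in probability, which proves the claim.

Let $\mathcal Z$ be the set of positive atoms of $\nu^{(d)}$. We have shown that $\rho^{(d)}$ is given on $(0,\infty)$ by a function
$$
p(x)=\sum_{z\in\mathcal Z}\nu^{(d)}(\{z\})\,\varkappa(x,z)\,e^{z\mathsf b(x/z)}\mathbf 1_{\{y_0<x/z<1\}}+\text{a negligible function}.\tag{C.3}
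$$
Taking an upper limit of mollifications, we choose a version of $p$ that is jointly measurable in $(\rho,x)$.

**Step 3: reading off $\mathsf b$.**

Let $z_-:=\min\mathcal Z$ and $z_+:=\max\mathcal Z$. For $y\in(y_0,1)$, consider the $\sigma(\rho)$-measurable variables
$$
\Theta^\pm_h:=h^{-1/2}\big[p(z_\pm(y+h))-p(z_\pm y)\big].
$$
By (C.3) and Fubini's theorem, there is a deterministic sequence with $h_{j+1}\leqslant h_j/2$ such that, for a.e. $y$, a.s.,
$$
\Theta^\pm_{h_j}=\sum_z\alpha^\pm_z\,\xi_j(z_\pm y/z)+o(1).
$$
The sum runs over those $z\in\mathcal Z$ with $z_\pm y/z\in(y_0,1)$, and
$$
\xi_j(y'):=h_j^{-1/2}\big[\mathsf B(y'(1+h_j/y))-\mathsf B(y')\big],\qquad
\alpha^\pm_z:=z\,\nu^{(d)}(\{z\})\,\varkappa(z_\pm y,z)\,e^{z\mathsf b(z_\pm y/z)}.
$$

We have $|\mathbb E\,\xi_i(y')\xi_j(y'')|\leqslant C2^{-|i-j|/2}$. By the Gaussian fourth moment formula, $n^{-1}\sum_{j\leqslant n}\xi_j(y')\xi_j(y'')$ has variance $O(1/n)$. It converges in $L^2$ to $0$ if $y'\neq y''$, and to $c^2\tau'(y)$ if $y'=y''=y$.

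Now $z_-y/z\leqslant y\leqslant z_+y/z'$, and the two outer points coincide only for $z=z_-$ and $z'=z_+$. The $o(1)$ errors disappear from the averages by the Cauchy–Schwarz inequality. Therefore, in probability,
$$
\frac1n\sum_{j=1}^n\Theta^-_{h_j}\Theta^+_{h_j}\longrightarrow c^2\tau'(y)\,\alpha^-_{z_-}\alpha^+_{z_+}=C(y)\,e^{(z_-+z_+)\mathsf b(y)},
$$
where $C(y)\neq0$ is deterministic. Hence $\mathsf b(y)$ is $\sigma(\rho)$-measurable for a.e. $y$, and by continuity for all $y$. ∎

## Appendix D: Proof of Lemma 3.4

**Step 1: a set of rough paths.**

Call $[t_1,t_2]$, of length $\eta<1$, a *$\kappa$-spike* of a continuous function $f$ if
$$
\operatorname{Leb}\Big\{t\in[t_1,t_2]:f(t)>f(t_1)\vee f(t_2)+\kappa\sqrt{\eta\ln(1/\eta)}\Big\}>\kappa\eta.
$$
Call $f$ *spiky* if every nondegenerate subinterval contains arbitrarily short $\kappa$-spikes for some $\kappa>0$.

The displayed condition is open in $f$, so the spiky functions form a Borel set. Spikiness is preserved by $C^1$ diffeomorphisms of time, of either orientation. It is also preserved by adding a Lipschitz function and by multiplying by a positive Lipschitz function, since on a spike these operations produce only a constant factor and errors of order $\eta$.

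Standard Brownian motion $B$ is a.s. spiky, by the argument used for Lévy's modulus of continuity. Let $g$ be the piecewise linear function on $[0,1]$ that vanishes at both ends and equals $3$ on the middle third, so that $\int\dot g^2=54$. Put $L:=\frac16\sqrt{\ln(1/\eta)}$. For small $\eta$, the Cameron–Martin formula and Jensen's inequality give
$$
\mathbb P\Big(\sup_{[0,1]}|B-Lg|<L\Big)\geqslant e^{-27L^2}\,\mathbb P\Big(\sup_{[0,1]}|B|<L\Big)\geqslant\tfrac12\eta^{3/4}.
$$
By scaling, an interval of length $\eta$ is a $\frac16$-spike with at least this probability. Divide a rational interval into $n$ equal parts. The probability that none of them is a spike is at most $e^{-n^{1/4}/C}$, and the Borel–Cantelli lemma applies.

By (3.8), $\beta$ is a.s. spiky. It remains to prove injectivity on the spiky paths.

**Step 2: separation by variance.**

Fix jump times $s_1,\dots,s_n$ and one normal component of $\nu$ for each jump. Integration over $z$ in (3.9) gives a multiple of a normal law with variance
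$$
V(s_1,\dots,s_n)=\max_{z\in\mathbb R^n}\Big\{2\sum_iz_i\phi(s_i)-\frac1v\sum_iz_i^2-\sum_{i,j}z_iz_jK(s_i,s_j)\Big\}.\tag{D.1}
$$
This variance does not depend on $\beta$, and it does not decrease when a jump is added.

For $n=1$,
$$
\rho_1=\int_0^T\sum_{j=1}^J\omega_j(s)\,\mathcal N\big(\zeta_j(s),V(s)\big)\,ds,\qquad\zeta_j(s)=\frac{V(s)}{\phi(s)}\Big(\beta_s+\frac{\bar z_j}v\Big),
$$
with positive continuous weights $\omega_j$. Moreover,
$$
\frac1{V(s)}=\frac1{v\phi(s)^2}+q\int_s^T\frac{dt}{\phi(t)^2},
$$
so $V$ is smooth and $V'>0$. The top curve $\zeta:=\max_j\zeta_j$ is spiky whenever $\beta$ is.

For $s\leqslant r$ we have $K(s,r)=\phi(s)K(r,r)/\phi(r)$. Consider the expression in (D.1) for the pair $(s,r)$ at the point $z=\big(0,\phi(r)/(v^{-1}+K(r,r))\big)$. Its value is $V(r)$, and its derivative in the first variable is
$$
\frac{2\phi(s)}{1+vK(r,r)}>0.
$$
Hence $V(s,r)>V(r)$. By compactness, there is $\gamma>0$ such that
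$$
V(s_1,\dots,s_n)\geqslant V\big(\max_is_i\big)+\gamma\qquad\text{for all }n\geqslant2.\tag{D.2}
$$

**Step 3: a heat potential.**

Suppose that $\beta\neq\hat\beta$ are spiky and $\rho^\beta=\rho^{\hat\beta}$. Hats will mark objects built from $\hat\beta$. Let $s_*:=\inf\{s:\beta_s\neq\hat\beta_s\}<T$, and choose $s^*\in(s_*,T]$ with $t_*:=V(s^*)-V(s_*)\leqslant\gamma$.

In $\rho^\beta-\rho^{\hat\beta}$, the terms whose jumps all precede $s_*$ cancel. By (D.2), every remaining term has variance at least $V(s^*)$, except for single jumps in $[s_*,s^*]$. Parametrize these by $t=V(s^*)-V(s)\in[0,t_*]$, regard $\zeta$ and $\hat\zeta$ as functions of $t$, and put
$$
M_t:=V'(s)^{-1}\sum_j\omega_j(s)\,\delta_{\zeta_j(s)}.
$$
These positive measures have bounded mass. Each is carried by $(-\infty,\zeta(t)]$, and $M_t(\{\zeta(t)\})\geqslant c_0>0$.

Let $G_t$ be the density of $\mathcal N(0,t)$. The terms of variance at least $V(s^*)$ add up to $G_{V(s^*)}*M_*$, for a finite signed measure $M_*$. Define
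$$
H(t,\cdot):=G_t*M_*+\int_0^tG_{t-r}*(M_r-\hat M_r)\,dr,\qquad0<t\leqslant t_*.
$$
Then $G_{V(s_*)}*H(t_*,\cdot)=\rho^\beta-\rho^{\hat\beta}=0$, so $H(t_*,\cdot)=0$.

For $t$ bounded away from $0$, the function $H$ is bounded and continuous. It is also uniformly $\alpha$-Hölder in $y$ for every $\alpha\in(0,1)$, because
$$
|G_r(y)-G_r(y')|\leqslant C|y-y'|^\alpha r^{-(1+\alpha)/2}.
$$
It solves the heat equation on the open set $\{0<t<t_*,\ y>\zeta(t)\vee\hat\zeta(t)\}$. Proposition 2.2 shows that $H$ vanishes for large $y$. Solutions of the heat equation are analytic in $y$, and hence
$$
H(t,y)=0\qquad\text{for }0<t<t_*,\quad y\geqslant\zeta(t)\vee\hat\zeta(t).\tag{D.3}
$$

**Step 4: contradiction at a spike.**

The curves $\zeta$ and $\hat\zeta$ differ somewhere in $(0,t_*)$. After exchanging the two paths if necessary, there is a compact subinterval of $(0,t_*)$ on which $\min\zeta>\max\hat\zeta$. Inside it, take $\kappa$-spikes $[t_1,t_2]$ of $\zeta$ with lengths $\eta\to0$. Put
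$$
\bar y:=\zeta(t_1)\vee\zeta(t_2),\qquad\delta:=\kappa\sqrt{\eta\ln(1/\eta)},\qquad\Upsilon_r(y):=\int_{\bar y+\delta}^\infty G_r(y'-y)\,dy'.
$$
Integrate Duhamel's formula from $t_1$ to $t_2$ over $(\bar y+\delta,\infty)$. By (D.3),
$$
0=\int\Upsilon_\eta(y)H(t_1,y)\,dy+\int_{t_1}^{t_2}M_t(\Upsilon_{t_2-t})\,dt-\int_{t_1}^{t_2}\hat M_t(\Upsilon_{t_2-t})\,dt.\tag{D.4}
$$
For $y\leqslant\bar y$ and $r\leqslant\eta$, the Gaussian tail bound gives
$$
\Upsilon_r(y)\leqslant\eta^{\kappa^2/2}e^{-(\bar y-y)^2/(2\eta)}.
$$

Choose $\alpha\in(0,1)$ with $\alpha>1-\kappa^2$. By (D.3), $|H(t_1,y)|\leqslant C((\bar y-y)^+)^\alpha$. The first term of (D.4) is therefore $O(\eta^{(1+\alpha+\kappa^2)/2})=o(\eta)$.

The measures $\hat M_t$ are carried by $(-\infty,\bar y]$. The third term is therefore $O(\eta^{1+\kappa^2/2})=o(\eta)$.

Finally, $\Upsilon_{t_2-t}(\zeta(t))\geqslant\frac12$ on a set of times of measure greater than $\kappa\eta$. The second term is therefore at least $c_0\kappa\eta/2$. For small $\eta$ this contradicts (D.4). ∎

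## References

[1] L. Aggoun, A. Bensoussan, R. J. Elliott, J. B. Moore, Finite-dimensional quasi-linear risk-sensitive control. *Systems Control Lett.*, 25 (1995), 151–157.

[2] D. Applebaum, S. Blackwood, The Kalman–Bucy filter for integrable Lévy processes with infinite second moment. arXiv:1306.5103.

[3] V. E. Beneš, Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics*, 5 (1981), 65–92.

[4] V. E. Beneš, I. Karatzas, Estimation and control for linear, partially observable systems with non-Gaussian initial distribution. *Stochastic Process. Appl.*, 14 (1983), 233–248.

[5] A. Bensoussan, J. H. van Schuppen, Optimal control of partially observable stochastic systems with an exponential-of-integral performance index. *SIAM J. Control Optim.*, 23 (1985), 599–613.

[6] M. Chaleyat-Maurel, D. Michel, Des résultats de non existence de filtre de dimension finie. *Stochastics*, 13 (1984), 83–102.

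[7] C. D. Charalambous, R. J. Elliott, Classes of nonlinear partially observable stochastic optimal control problems with explicit optimal control laws. *SIAM J. Control Optim.*, 36 (1998), 542–578.

[8] J. M. C. Clark, The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, Sijthoff & Noordhoff, 1978, 721–734.

[9] L. Escauriaza, G. Seregin, V. Šverák, $L_{3,\infty}$-solutions of the Navier–Stokes equations and backward uniqueness. *Russian Math. Surveys*, 58 (2003), 211–250.

[10] F. Germ, I. Gyöngy, On partially observed jump diffusions I. The filtering equations. arXiv preprint, 2022.

[11] M. Hazewinkel, S. I. Marcus, H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.*, 3 (1983), 331–340.

[12] R. E. Kalman, R. S. Bucy, New results in linear filtering and prediction theory. *J. Basic Engrg.*, 83 (1961), 95–108.

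[13] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[14] H. Kwakernaak, Filtering for systems excited by Poisson white noise. In *Control Theory, Numerical Methods and Computer Systems Modelling*, Springer, 1975, 468–492.

[15] Y. Le Jan, Z. Qian, Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields*, 157 (2013), 209–223.

[16] L. Li, V. Šverák, Backward uniqueness for the heat equation in cones. arXiv:1011.2796.

[17] J. Lin, J. Shi, Global maximum principle for partially observed risk-sensitive progressive optimal control of FBSDE with Poisson jumps. arXiv preprint, April 2025.

[18] A. M. Makowski, Filtering formulae for partially observed linear systems with non-Gaussian initial conditions. *Stochastics*, 16 (1986), 1–24.

[19] H. Nagai, Risk-sensitive dynamic asset management with partial information. In *Stochastics in Finite and Infinite Dimensions*, Birkhäuser, 2001, 321–339.

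[20] D. Ocone, E. Pardoux, A Lie algebraic criterion for non-existence of finite dimensionally computable filters. In *Lecture Notes in Math.* 1390, Springer, 1989, 197–204.

[21] A. N. Shiryaev, On optimum methods in quickest detection problems. *Theory Probab. Appl.*, 8 (1963), 22–46.

[22] P. Whittle, Risk-sensitive linear/quadratic/Gaussian control. *Adv. in Appl. Probab.*, 13 (1981), 764–777.
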